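# How far can wages be suppressed when workers run the queue?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gig platform that needs $M$ tasks done can post one low wage and wait for workers who underestimate their costs. Stoica, Mendler-Dünner and Hardt (2026) showed that, with independent uniform valuations, $O(M)$ arrivals and a total wage of $O(\log M)$ suffice. In random arrival order this is easily improved to $O(1)$. We show that the logarithm cannot be removed once a coalition that knows the valuations chooses the order, even though every worker still shows up before the deadline and accepts whenever an offer covers her valuation.

First, with uniform valuations and at most $cM\ln M$ workers, $c<1$, the coalition ensures with high probability that covering all tasks costs at least $(1-c-o(1))\ln M$. This holds for every strategy that posts one wage at a time, and it fails for $c>1$.

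Then, for $CM$ workers with $C>1$ fixed, we determine the optimal budget of a wage schedule drawn in advance. At any fixed failure probability, and for any valuation distribution common to all tasks, it matches the cost in the original paper up to multiplicative and additive constants. For uniform valuations and failure probability $e^{-M}\le\delta=o(1)$, it is $(1+o(1))\ln M\cdot\ln\ln\min\{1/\delta,M\}$.

## 1 Introduction

Workers on digital labor platforms often have only a rough idea of what a task will cost them. A platform with many open tasks benefits from this, because almost every worker underprices at least one of them. Stoica, Mendler-Dünner and Hardt (2026) call the effect *stochastic wage suppression* (SWS). Their strategy posts the $\theta/k$ quantile of the valuation distribution when $k$ tasks remain. It covers $M$ tasks in linear time and pays $O(\log M)$ for uniform valuations.

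Whether a platform can pay still less depends on what workers can do in response. The collective actions in that paper are price floors, whose members turn down work they would otherwise take. We study a different lever. Workers keep their valuations and their acceptance rule, and coordinate only on who logs on next.

### 1.1 Our contributions

We take the first $N$ workers of the original model, treat $N$ as the platform's deadline, and let a coalition that knows their valuations send them in any order. Valuations are independent, with a distribution $D$ common to all tasks. As in the original model, one price applies to all open tasks. A *schedule* is a sequence of prices, one per hire, drawn in advance.

- **A lower bound for every strategy.** For uniform valuations and $N\le cM\ln M$ with $c<1$, the coalition forces, with high probability, a cost of $(1-c-o(1))\ln M$ on any run that covers all tasks. The platform may randomize, reprice after each arrival, and know every valuation. For $N\ge cM\ln M$ with $c>1$, constant cost suffices (Theorem 3.3).
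- **All cost regimes become tight.** Let $N=\lceil CM\rceil$ and fix a failure probability. For every $D$, the best schedule costs the same as SWS up to multiplicative and additive constants (Theorem 5.3 and Table 1).
- **The exact price of reliability.** For uniform valuations and $N=\lceil CM\rceil$, SWS itself can be made to leave $\Omega(M)$ tasks undone (Theorem 4.2). The best deterministic schedule costs $(1+o(1))\ln M\ln\ln M$. Unannounced random raises replace the second factor by $\ln\ln(1/\delta)$ at failure probability $1/M\le\delta=o(1)$, and no schedule does better (Theorem 5.3).

| $D(x)=x^a$ | Cost of SWS | Random order | Order chosen by workers |
|---|---|---|---|
| $a>1$ | $\Theta(M^{1-1/a})$ | $O(M^{1-1/a})$ | $\Theta(M^{1-1/a})$ |
| $a=1$ | $\Theta(\log M)$ | $O(1)$ | $\Theta(\log M)$ |
| $a<1$ | $\Theta(1)$ | $o(1)$ | $\Theta(1)$ |

*Table 1: The cost of SWS and the optimal budget of a schedule, for $\lceil CM\rceil$ workers and a fixed failure probability.*

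The lower bounds come from one idea. Suppose that workers who would decline are always sent first. Then the worker hired last must have been willing to work at every earlier hire, so the platform has paid to *retain* her throughout. Few workers are cheap to retain, and the coalition sends those at the very start.

### 1.2 Related work

Our starting point is Stoica et al. (2026). They discuss optimality of SWS among strategies with a fixed success probability at every stage, and prove linear lower bounds under price floors. We impose no stagewise constraint and alter no valuation. Other models of algorithmic collective action let participants modify data (Hardt et al., 2023) or decline orders (Sigg et al., 2025).

The closest adversarial model is max-min greedy matching (Eden et al., 2018; see also Cohen-Addad et al., 2016). There a seller ranks or prices items, an adversary orders the buyers, and the question is how much of a worst-case graph gets matched. We ask what a *complete* matching costs in a random instance. Orders that depend on realized values also appear in work on the almighty adversary for maximization problems (Feldman et al., 2016; Abdi et al., 2026). That adversary sees the algorithm's coins, whereas ours does not see future prices.

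On the minimization side, the offline random assignment problem has constant cost (Aldous, 2001). Frieze and Pegden (2016) buy perfect matchings online, inspecting one edge at a time. Cost prophet inequalities (Livanos and Mehta, 2024; Azar and Biran, 2026) select from a sequence of observed costs. The adversarial order of Azar and Biran is fixed before costs are realized, so it would have no effect on our identically distributed workers. We know of no earlier bound for the game studied here.

Three ingredients have precedents, although we prove what we use. Sums of running minima were studied by Grenander (1965). The monotonicity of greedy matching is familiar from Karp et al. (1990). The power inequality in Lemma A.1 is a tree version of a standard inequality for increasing events (Grimmett, 1999, Chapter 2).

## 2 Market model

There are $M$ tasks and $N\ge M$ workers. Let $D$ be a distribution on $[0,1]$ with left quantile function $Q$, and set $Q(u)=Q(1)$ for $u>1$. Worker $w$ values task $i$ at $Q(u_{wi})$, where the $u_{wi}$ are independent and uniform on $[0,1]$. Her *favorite* in a set of tasks is the one with the smallest $u_{wi}$.

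> **Algorithm 1: Interaction with a worker-run queue.** While tasks are active and workers remain in the pool:
>
> 1. The principal posts one price $p\ge0$.
> 2. The coalition sends a worker, who leaves the pool for good.
> 3. If she values her favorite active task at $p$ or less, she completes it and is paid $p$. Otherwise she declines.

A run is *complete* if all tasks get done, and *fails* otherwise. Its cost is the sum of the payments.

**Information.** The coalition's *queue rule* may use the whole matrix $(u_{wi})$, the history, the current price and private coins. It may be tailored to the principal's strategy, but does not see the principal's coins.

**Schedules.** A *schedule* is a possibly random vector $(p_M,\dots,p_1)$, independent of the valuations. The price $p_k$ is posted during *stage $k$*, when $k$ tasks are active. The schedule has *budget* $W$ if $\sum_kp_k\le W$ almost surely.

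Fix $C>1$ and take $N=\lceil CM\rceil$ unless stated otherwise. Let $\mathrm{OPT}_D(M,\delta)$ be the infimum of the budgets of schedules that fail with probability at most $\delta$ against every queue rule. SWS is the schedule $p_k=Q(\theta/k)$. We write its cost at $\theta=1$ as
$$S_D(M)=\sum_{k=1}^MQ(1/k).$$
Other constant values of $\theta$ give comparable costs. Indeed, grouping $k$ by $\lfloor k/y\rfloor$ shows that for every integer $y\ge1$,
$$\sum_{k\le M}Q(y\theta/k)\le y+y\sum_{k\le M}Q(\theta/k).\tag{1}$$

**Random order.** Without coordination the logarithm is avoidable, so some change to the original model is necessary for a logarithmic lower bound.

**Observation 2.1.** *Let $D(x)=x^a$ with $a>0$, and let the order be independent of the valuations. Some deterministic schedule with budget $O(M^{1-1/a})$ fails with probability $o(1)$.*

*Proof.* Put $b=a/(a+1)$, $\theta=2/(b(C-1))$, $y_k=\theta(k/M)^{1-b}$ and $p_k=Q(y_k/k)$. With an unlimited stream of workers, the stage lengths are independent geometric variables with means at most $1/(1-e^{-y_k})\le1+1/y_k$. The means sum to at most $(C+1)M/2$ and the variances to $O(M^{2-b})$, so Chebyshev's inequality applies. The cost is at most $\theta^{1/a}M^{(b-1)/a}\sum_kk^{-b/a}=O(M^{1-1/a})$. ∎

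## 3 A worker-run queue limits every pricing strategy

### 3.1 The queue

The coalition first picks tasks that it can save for the end. Fix $\gamma\in(0,1/2]$ and put
$$f=\lceil(1-\gamma)M\rceil,\qquad s=\big\lfloor\tfrac12(M-f)e^{-N/f}\big\rfloor.$$
Call the first $f$ tasks *fillers*, and let $z_w=\min_{i\le f}u_{wi}$. A task $i>f$ is *quiet* if $u_{wi}>z_w$ for every worker $w$. The first $s$ quiet tasks are the *targets* $\tau_1,\dots,\tau_s$. If there are fewer than $s$, the coalition plays arbitrarily. Target $\tau_m$ has rank $m$, and every other task has rank $\infty$.

The *profile* $x_w\in[0,1]^s$ of worker $w$ is given by
$$x_{wm}=\frac{u_{w\tau_m}-z_w}{1-z_w}\le u_{w\tau_m}.$$
For any $x\in[0,1]^s$, write $X_m=\min(x_1,\dots,x_m)$.

**Definition 3.1 (Retention queue).** Let $\mathcal F\subseteq[0,1]^s$ be measurable. A worker is *flagged* if her profile lies in $\mathcal F$.

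- *Phase 1.* Send the flagged workers, in order of index.
- *Phase 2.* If anyone in the pool would decline at the current price, send such a worker. Otherwise send a worker whose favorite active task has the largest rank.

**Lemma 3.2 (Retention).** *Suppose that $N\le M\ln M$ and $s\to\infty$. Let $\mathcal F$ have volume at most $\rho$, where $\rho\le M/(8N)$ and $\rho N\to\infty$. There are an event $\mathcal E$ and a set $L\subseteq[s]$ of lost targets, both determined by $(u_{wi})$, with these properties.*

1. *$\Pr(\mathcal E)=1-o(1)$, uniformly in $\mathcal F$.*
2. *$\Pr(\mathcal E,\ m\in L)\le\lambda:=16\rho(N/M)^2$ for every $m$.*
3. *On $\mathcal E$, for every run there is an $x\notin\mathcal F$ such that each completed target $\tau_m$ with $m\notin L$ is paid at least $Q(X_m)$.*

*Proof sketch.* Take $x$ to be the profile of the last worker hired in Phase 2. When $\tau_m$ is completed in that phase, she is willing to work and her favorite has rank at most $m$. The set $L$ contains the targets that Phase 1 might use up. It is sparse because every worker prefers some filler to every target. The full proof is in Appendix A.1. ∎

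Part 3 concerns every run, whatever the prices. It therefore applies even to a principal who knows the valuations and the queue rule.

### 3.2 Total payments

**Theorem 3.3 (Logarithmic total cost).** *Let valuations be uniform.*

*(a) Fix $c\in(0,1)$ and $\varepsilon>0$, and let $N\le cM\ln M$. There is a queue rule under which, with probability $1-o(1)$, every complete run costs at least $(1-c-\varepsilon)\ln M$.*

*(b) Fix $c>1$, and let $N\ge cM\ln M$. With probability $1-o(1)$, a constant price of $O(1/M)$ gives a complete run in every order.*

*Proof.* (a) Take small constants $\gamma,\eta>0$. Then $\ln s\ge(1-c/(1-\gamma)-o(1))\ln M=\Omega(\ln M)$. Flag $x$ if $\sum_{m=1}^sX_m<(1-\eta)\ln s$.

To bound the flagged volume, let $x$ be uniform, $X_0=1$ and $a=\eta/2$. Direct integration gives
$$\mathbb E[X_{m+1}^{-a}\mid x_1,\dots,x_m]=X_m^{-a}\Big(1+\frac{a}{1-a}X_m\Big).$$
Hence $Z_m=X_m^{-a}\exp\big(-\frac a{1-a}\sum_{j=0}^{m-1}X_j\big)$ is a supermartingale with $Z_0=1$. If $x$ is flagged and $X_s\le s^{a-1}$, then
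$$Z_s\ge e^{-a/(1-a)}\,s^{\frac a{1-a}\left((1-a)^2-(1-\eta)\right)}=s^{\Omega(1)}.$$
Also $\Pr(X_s>s^{a-1})\le e^{-s^a}$. By Markov's inequality the flagged volume is $s^{-\Omega(1)}$.

Apply Lemma 3.2 with $\rho=(\ln M)^{-4}$, so that $\lambda\le16(\ln M)^{-2}$. Then $\mathbb E[\mathbf 1_{\mathcal E}\sum_{m\in L}1/m]=o(1)$. With probability $1-o(1)$ the event $\mathcal E$ holds and this sum is at most $\eta$, which implies $|L\cap[m]|\le\eta m$ for all $m$. Since $X_m$ is nonincreasing, summation by parts gives $\sum_{m\in L}X_m\le\eta\sum_{m=1}^sX_m$. Every complete run therefore costs at least $(1-\eta)^2\ln s$. Choosing $\gamma$ and $\eta$ small enough proves (a).

(b) Choose $K$ with $c(1-e^{-K})>1$, and post $K/M$. A given worker has task $i$ as her overall favorite, and values it at $K/M$ or less, with probability at least $(1-e^{-K})/M$. By a union bound, every task has such a worker with probability $1-o(1)$. She completes it on arrival unless it is already done. ∎

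The same queue works for any distribution.

**Theorem 3.4 (General valuations).** *Fix $C>1$ and $\eta\in(0,1)$. There are constants $c>0$ and $y\in\mathbb N$ such that, for all large $M$ and every $D$, some queue rule has the following property. With probability at least $1-\eta$, every complete run costs at least*
$$c\sum_{k\le M}Q\Big(\frac1{yk}\Big)\ \ge\ c\Big(\frac{S_D(M)}y-1\Big).$$

*Proof.* Take $\gamma=1/2$, so $s=\Theta(M)$. Give index $m$ the weight $Q(1/(ym))$, and let $A$ be the total weight of $[s]$. We may assume $A>0$. Flag $x$ if the indices with $X_m<1/(ym)$ weigh more than $A/3$. Each index has this property with probability at most $1/y$, so we can take $\rho=3/y$.

For large $y$, Lemma 3.2 applies and $3\lambda\le\eta/2$. With probability at least $1-\eta$, the event $\mathcal E$ then holds and $L$ weighs at most $A/3$. In that case a complete run costs at least $A/3$. The weights are nonincreasing, so $A\ge(s/M)\sum_{k\le M}Q(1/(yk))$. The displayed inequality is (1). ∎

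## 4 Reliable schedules cost more than a logarithm

A typical worker has occasional scales $m$ at which $X_m$ is much larger than $1/m$. A schedule cannot react to these gaps. The next lemma, proved in Appendix A.2, shows that few workers avoid all of them.

**Lemma 4.1 (Checkpoints).** *Let $h\ge1$, and let $m_1,\dots,m_t\le s$ be integers with $m_1\ge2h^2$ and $m_{j+1}\ge40h\,m_j$. The set*
$$\mathcal F=\{x:\ X_{m_j}\le h/m_j\text{ for all }j\le t\}$$
*has volume at most $2\exp(-te^{-h}/4)$.*

**Theorem 4.2 (SWS leaves tasks undone).** *Let valuations be uniform, and fix $C>1$, $\theta>0$ and $\eta>0$. For large $M$, some queue rule makes SWS end with $\Omega(M)$ active tasks, with probability at least $1-\eta$.*

*Proof.* Take $\gamma=1/2$, $h=\max(1,3\theta)$ and $m_j=\lfloor s/\lceil40h\rceil^{t-j}\rfloor$. Use the set $\mathcal F$ of Lemma 4.1, with $\rho=2\exp(-te^{-h}/4)$. For a large constant $t$, Lemma 3.2 applies and $3t\lambda\le\eta/2$. So with probability at least $1-\eta$, the event $\mathcal E$ holds and $|L\cap[m_j]|\le m_j/3$ for all $j$.

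The profile supplied by Lemma 3.2 has $X_{m_j}>h/m_j$ for some $j$. Hence at least $2m_j/3$ targets are either left undone or paid more than $h/m_j$. At most $m_j/3$ prices of SWS are that high. At least $m_1/3=\Omega(M)$ targets remain. ∎

**Theorem 4.3 (Lower bound for schedules).** *Let valuations be uniform, and fix $C>1$ and $\varepsilon\in(0,1/3)$. Let $\theta=\theta_M\to\infty$ with $\theta\le\ln\ln M$. Every schedule with budget $(1-3\varepsilon)\theta\ln M$ fails against some queue rule with probability at least $\exp(-o(e^\theta))$. If the schedule is deterministic, it fails with probability $1-o(1)$.*

*Proof sketch.* The budget forces the $m$-th highest price below $(1-\varepsilon)\theta/m$ on a constant fraction of logarithmic scales. The coalition guesses $O(\theta e^{(1-\varepsilon)\theta})$ such scales and uses them as checkpoints. If every guess is right, the schedule almost always fails. Against a deterministic schedule no guessing is needed. The full proof is in Appendix A.2. ∎

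## 5 Unannounced raises match the lower bounds

The coalition succeeds by predicting which workers a schedule will retain. The principal can make this hard to predict by adding rare, permanent raises to SWS.

**Definition 5.1 (SWS with random raises).** The parameters are integers $B\ge8$ and $j_0\ge1$, and a real $\theta>0$. Put
$$q=\tfrac12\,8^{-B},\qquad J=\lfloor\log_BM\rfloor+1,\qquad k_j=B^{J-j}.$$
For $j\in[J]$, *block $j$* consists of the stages $k\le M$ with $k_j\le k<Bk_j$. Set $G_j=0$ for $j\le j_0$. For $j>j_0$, draw the $G_j$ independently with $\Pr(G_j=g)=(1-q)q^g$ for $g\ge0$. At stage $k$ of block $j$, post $Q(\pi_k)$, where
$$\pi_k=b_j+\frac\theta k+\frac{2\theta G_j}{k_j},\qquad b_j=\theta\sum_{i<j}\frac{1+2G_i}{k_i}.$$
If $G_1+\dots+G_j>j/B$, the principal *gives up* and posts $0$ from block $j$ onward.

**Theorem 5.2 (Upper bound).** *Fix $C>1$ and $\varepsilon\in(0,1)$. There are constants $B,K_0,K_1$ with the following property. Let $M\ge2$, $\delta\in[e^{-M},1)$ and $\ell=\ln\min\{1/\delta,M\}$, and take*
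$$j_0=\lceil\ln(1/\delta)\rceil+K_0,\qquad\theta=(1+\varepsilon)\ln(1+\ell)+K_1.$$
*For every $D$, the schedule fails with probability at most $\delta$ against every queue rule. It is deterministic if $\delta\le1/M$. For uniform valuations it has budget $\theta((1+\varepsilon)\ln M+4)$.*

*Proof sketch.* Suppose the coalition wins on a set of raise sequences of probability at least $\delta/2$. We show that almost every worker would accept at every stage of at least one of those sequences. On that sequence she must be hired, since a failing run exhausts the pool. But the sequences branch so late and so slowly that, over all of them together, little more than $M$ workers are ever hired. The full proof is in Appendix A.3. ∎

**Theorem 5.3 (Optimal budgets).** *Fix $C>1$.*

*(a) For fixed $\delta\in(0,1)$ and every $D$, we have $1+\mathrm{OPT}_D(M,\delta)=\Theta(1+S_D(M))$. The constants depend only on $C$ and $\delta$.*

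*(b) For uniform valuations and $e^{-M}\le\delta=o(1)$,*
$$\mathrm{OPT}_D(M,\delta)=(1+o(1))\,\ln M\cdot\ln\ln\min\{1/\delta,M\}.$$

*(c) For uniform valuations and fixed $\delta\in(0,1)$, the optimal budget among deterministic schedules is $(1+o(1))\ln M\ln\ln M$.*

*Proof.* For (b), apply Theorem 4.3 with $\theta=\ln\ell$. Its failure probability $\exp(-o(\ell))$ exceeds $e^{-\ell}\ge\delta$. Theorem 5.2 gives the matching upper bound, and $\varepsilon$ is arbitrary in both. For (c), use Theorem 4.3 with $\theta=\ln\ln M$ and Theorem 5.2 with failure probability $1/M$.

The lower bound in (a) is Theorem 3.4 with $\eta<1-\delta$. For the upper bound, use Theorem 5.2 with $\varepsilon=1/2$ and failure probability $\delta/2$, so that $\theta$ is constant. In block $j$,
$$k\pi_k\le\theta\Big(1+B\sum_{i\le j}(1+2G_i)B^{i-j}\Big).$$
Thus $\lceil k\pi_k\rceil$ has a third moment bounded uniformly in $k$ and $M$, and $\Pr(\lceil k\pi_k\rceil=y)=O(y^{-3})$. By (1),
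$$\mathbb E\sum_kQ(\pi_k)\le\sum_{y\ge1}O(y^{-3})\sum_kQ(y/k)=O(1+S_D(M)).$$
Replace the schedule by zeros whenever its sum exceeds $2/\delta$ times this bound. This adds at most $\delta/2$ to the failure probability. ∎

Part (a) gives the last column of Table 1, except for the lower bound $\Omega(1)$ when $a<1$. That bound is the $k=1$ term in Theorem 3.4.

## 6 Discussion

For the distributions in Table 1, the logarithmic and constant regimes of stochastic wage suppression can both be undercut in random order. Once workers control the order, they give the correct order of the platform's optimal budget. The result also limits what timing can achieve. If SWS costs $o(M)$, so does a schedule that withstands every queue rule with any fixed confidence. Linear wages then require another lever, such as the price floors of Stoica et al.

Our lower bounds assume that the whole pool shares its valuations and follows the queue, and we do not model the incentives to do so. They also rely on a deadline and on a single price for all open tasks. The factor $\ln\ln(1/\delta)$ is proved only for schedules. We leave open whether a platform that reacts to declines can remove that factor, and how much task-specific prices would save.

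## A Appendix

### A.1 The retention queue

**Proof of Lemma 3.2.** Let $\mathcal E$ be the event that there are at least $s$ quiet tasks and at most $d=2\rho N$ flagged workers. Note that $d\le M/4\le f/2$.

*Part 1.* Given $z=(z_w)$, the number of quiet tasks is binomial with parameters $M-f$ and $\prod_w(1-z_w)$. The variables $-\ln(1-z_w)$ are independent exponentials of rate $f$. Their sum has mean $N/f$ and variance $N/f^2=o(1)$, so the product is $(1+o(1))e^{-N/f}$ in probability. Since $s\to\infty$, there are at least $s$ quiet tasks with probability $1-o(1)$.

Now condition on $z$ and on the set of quiet tasks. The following objects are then mutually independent:

- The profile entries $x_{wm}$, each uniform on $[0,1]$.
- The columns of the tasks that are neither fillers nor targets.
- The filler rows. Row $w$ has the entry $z_w$ at a uniformly random position, and its other entries are independent and uniform on $[z_w,1]$.

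In particular, the number of flagged workers is dominated by $\mathrm{Bin}(N,\rho)$. It exceeds $d$ with probability at most $e^{-\rho N/3}=o(1)$.

*Part 2.* On $\mathcal E$, consider a *reference run* in which the flagged workers, in order of index, each take their favorite remaining task regardless of price. Let $L$ index the targets taken. Off $\mathcal E$, put $L=\emptyset$.

Fix a worker $w$. In addition to the conditioning above, condition on all non-filler columns and on the filler rows of the workers before $w$. This determines $\mathcal E$, the flagged set, and the tasks remaining at $w$'s turn. Suppose that $\mathcal E$ holds, that $w$ is flagged, and that $r\le d$ fillers are gone.

For $w$ to take $\tau_m$, her favorite filler must be gone, which has probability $r/f$. Given that, she must also prefer $\tau_m$ to the $f-r$ remaining fillers, which has probability $(1-x_{wm})^{f-r}$. The product is at most $(d/f)(1-x_{wm})^{f/2}$. Averaging over $x_{wm}$ and summing over $w$ gives
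$$\Pr(\mathcal E,\ m\in L)\le N\cdot\frac df\cdot\frac2f\le16\rho(N/M)^2.$$

*Part 3.* At each step of Phase 1 of any run, the set $T$ of completed tasks is contained in the corresponding set $T^*$ of the reference run. This follows by induction: if the next worker takes a task outside $T^*$, it is also her favorite outside $T^*$, so the reference run takes it too. Hence a completed target $\tau_m$ with $m\notin L$ is completed in Phase 2.

If nobody is hired in Phase 2, any $x\notin\mathcal F$ will do. Otherwise let $w$ be the last worker hired and put $x=x_w$. She is not flagged, so $x\notin\mathcal F$.

Consider the step of Phase 2 at which $\tau_m$ is completed, at price $p$. At the start of that step $w$ is in the pool. Nobody in the pool would decline, and everybody's favorite has rank at most $m$. So $w$ is willing to do some $\tau_i$ with $i\le m$, and
$$p\ge Q(u_{w\tau_i})\ge Q(x_{wi})\ge Q(X_m).\qquad∎$$

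### A.2 Lower bound for schedules

**Proof of Lemma 4.1.** Let $x$ be uniform and put $m_0=0$. The event $X_{m_j}\le h/m_j$ is the union of
$$O_j=\{\exists\,i\le m_{j-1}:x_i\le h/m_j\}\quad\text{and}\quad E_j=\{\exists\,i\in(m_{j-1},m_j]:x_i\le h/m_j\}.$$

We first show that few of the $O_j$ occur. Their number is at most $\sum_{i\le m_t}n_i$, where $n_i$ counts the indices $j$ with $i\le m_{j-1}$ and $x_i\le h/m_j$. The $n_i$ are independent. For $i\in(m_{j-1},m_j]$ and $r\ge1$,
$$\Pr(n_i\ge r)\le\frac{h}{(40h)^rm_j}\le\frac{40^{-r}}{m_j}.$$
Thus $\mathbb Ee^{n_i}\le1+0.1/m_j$, and $\mathbb E\exp(\sum_in_i)\le e^{0.1t}$. The probability that at least $t/2$ of the $O_j$ occur is therefore at most $e^{-0.4t}$.

Next, $O_j$ is determined by $x_1,\dots,x_{m_{j-1}}$, and $E_j$ is independent of these coordinates. Since $m_j\ge2h^2$,
$$\Pr(E_j^c)\ge(1-h/m_j)^{m_j}\ge\beta:=e^{-h}/2.$$
Revealing the coordinates in order shows that
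$$\mathbb E\prod_{j:\ O_j\text{ fails}}\frac{\mathbf 1_{E_j}}{1-\beta}\le1.$$
If $x\in\mathcal F$ and fewer than $t/2$ of the $O_j$ occur, this product is at least $(1-\beta)^{-t/2}$. That has probability at most $\exp(-te^{-h}/4)$. Adding the two bounds proves the lemma. ∎

**Proof of Theorem 4.3.** Take $\gamma=1/2$, so $s=\Theta(M)$. Put
$$h=(1-\varepsilon)\theta,\qquad t=\lceil8\theta e^h\rceil,\qquad\Delta=\ln(80\theta),\qquad I=[\sqrt{\ln M},\ \ln s-1].$$
Note that $t\Delta=o(e^\theta)$, and hence $t\Delta=o(\ln M)$.

*Cheap scales.* For a realized schedule, let $p^\downarrow_k$ be its $k$-th highest price. Call $y\in[0,\ln M]$ *cheap* if $e^yp^\downarrow_{\lceil e^y\rceil}\le(1-2\varepsilon)\theta$. We have
$$\int_0^{\ln M}e^yp^\downarrow_{\lceil e^y\rceil}\,dy\le\sum_kp_k\le(1-3\varepsilon)\theta\ln M.$$
So the cheap points have measure at least $\varepsilon\ln M$. For large $M$, those in $I$ have measure at least $(\varepsilon/2)\ln M$.

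*Cheap checkpoints defeat the schedule.* Fix $y_1<\dots<y_t$ in $I$, with gaps at least $\Delta$. The integers $m_j=\lfloor(1+\varepsilon)e^{y_j}\rfloor$ satisfy the hypotheses of Lemma 4.1 for large $M$. Run the retention queue with that lemma's set $\mathcal F$. Lemma 3.2 applies with $\rho=2e^{-2\theta}$, and $t\lambda=o(1)$. By Markov's inequality and a union bound, with probability $1-o(1)$ over the valuations, $\mathcal E$ holds and
$$|L\cap[m_j]|\le\varepsilon m_j/4\le m_j-\lceil e^{y_j}\rceil\qquad\text{for all }j.$$

On this event, consider a complete run. The profile supplied by Lemma 3.2 has $X_{m_j}>h/m_j$ for some $j$. At least $\lceil e^{y_j}\rceil$ targets are then paid more than $h/m_j$, so
$$e^{y_j}p^\downarrow_{\lceil e^{y_j}\rceil}>\frac{1-\varepsilon}{1+\varepsilon}\,\theta\ge(1-2\varepsilon)\theta.$$
Thus $y_j$ is not cheap. On this event, therefore, every realized schedule for which all the $y_j$ are cheap fails.

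*Choosing the checkpoints.* For a deterministic schedule, choose $t$ separated cheap points of $I$ greedily. This is possible because $t\Delta=o(\ln M)$, and it proves the last claim of the theorem.

For a random schedule, the coalition draws $2t$ independent uniform points of $I$. It discards each point that lies within $\Delta$ of an earlier one, and uses $t$ of the rest. If too few remain, it plays arbitrarily.

Given the schedule, all $2t$ points are cheap with probability at least $(\varepsilon/2)^{2t}$. Given that as well, they are independent and uniform on the cheap part of $I$. Each is then discarded with probability $O(t\Delta/\ln M)=o(1)$, so at least $t$ remain with probability $1-o(1)$. The valuations are independent of the schedule and of these points. The failure probability is therefore at least $(1-o(1))(\varepsilon/2)^{2t}=\exp(-o(e^\theta))$. ∎

### A.3 Analysis of random raises

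We prove Theorem 5.2. Take $B=\lceil e^{3/\varepsilon}\rceil$, and an integer $K_0\ge1$ with $B^22^{-K_0}\le(C-1)/2$. The constant $K_1$ is chosen last. Implied constants depend only on $C$ and $\varepsilon$, and not on $K_1$. We use $k_j\le MB^{1-j}$ throughout. If $\delta\le1/M$, then $j_0\ge J$ and the schedule is deterministic.

**Cost.** Let valuations be uniform. The terms $\theta/k$ sum to at most $\theta(1+\ln M)$. Each term $\theta/k_i$ is paid in fewer than $k_i$ stages, and each term $2\theta G_i/k_i$ in fewer than $Bk_i$ stages. The $G_i$ used before giving up sum to at most $J/B$. The total is at most
$$\theta(1+\ln M+3J)\le\theta((1+\varepsilon)\ln M+4).$$

**Giving up.** We have $\mathbb E\,8^{BG_i}\le2$, so $\Pr(G_1+\dots+G_j>j/B)\le2^j8^{-j}$. Summing over $j>j_0$, the principal gives up with probability at most $4^{-j_0}\le\delta/4$.

**Histories and plans.** A *history* of length $j$ is a possible value of $(G_1,\dots,G_j)$ on which the principal has not given up. There is one history of each length $j\le j_0$. In general there are at most $\binom{2j}j\le4^j$ of length $j$, since the entries sum to at most $j$.

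Let $\mathcal K_j$ be the set of stages in block $j$ of the form $\lceil(1+\varepsilon)^rk_j\rceil$, with $r\ge0$ an integer. It contains $k_j$ and has at most $R=O(1)$ elements. For each stage $k$ of the block, some $\kappa\in\mathcal K_j$ satisfies $k/(1+\varepsilon)\le\kappa\le k$.

A *plan* consists of two things.

- For each history $\sigma$ of length $j\in[J]$ and each $\kappa\in\mathcal K_j$, a set $A(\sigma,\kappa)$ of $\kappa$ tasks. These sets are nested along each history.
- A set $\Lambda$ of histories of length $J$, with total probability at least $\delta/2$.

Each set in block $j$ is a subset of the preceding set along its history, or of $[M]$ if it is the first. That larger set has at most $Bk_j$ elements. So the binary logarithm of the number of plans is at most
$$\sum_{j=1}^J4^jRBk_j+4^J=O(M).\tag{2}$$

Given a plan, call worker $w$ *loyal* to a history $\sigma$ of length $J$ if the following holds. For every block $j$ and every stage $k$ in it, there are $\kappa\in\mathcal K_j$ with $\kappa\le k$ and a task $i\in A(\sigma_{\le j},\kappa)$ with $u_{wi}\le\pi_k(\sigma)$.

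**Lemma A.1 (Most workers are loyal to some history).** *For every $\xi>0$, if $K_1$ is large enough in terms of $\xi$, $C$ and $\varepsilon$, the following holds for every fixed plan. A random worker is loyal to some history in $\Lambda$ with probability at least $1-\xi$.*

*Proof.* Generate the worker from independent rate-one Poisson processes on $(0,\infty)$, one for each task. Set $u_i=1-e^{-T_i}\le T_i$, where $T_i$ is the first point of task $i$.

View the drawing of the $G_j$ as a walk down a finite tree. A node $(\sigma,g)$ in block $j$ records that the earlier values are $\sigma$ and that $G_j\ge g$. For $j>j_0$ it has two children. The child *stop*, of probability $1-q$, fixes $G_j=g$ and moves on to the next block, or to a leaf if $j=J$. The child *continue*, of probability $q$, is $(\sigma,g+1)$. For $j\le j_0$ the only child is stop.

A node for which $(\sigma,g)$ is not a history is a leaf outside $\Lambda$. Let $\varphi$ be the conditional probability of ending in $\Lambda$ from a given node.

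Attach a test to each internal node $(\sigma,g)$ of block $j$.

- If $g=0$, the test passes when, for every $\kappa\in\mathcal K_j$, some task in $A((\sigma,0),\kappa)$ has a point in $\big(b_j,\ b_j+\theta/((1+\varepsilon)\kappa)\big]$.
- If $g\ge1$, it passes when some task in $A((\sigma,g),k_j)$ has a point in $\big(b_j+(2g-1)\theta/k_j,\ b_j+2g\theta/k_j\big]$.

A passed test implies the loyalty condition for block $j$ with $G_j=g$. Each test fails with probability at most
$$\zeta=Re^{-\theta/(1+\varepsilon)}\le\frac{Re^{-K_1/2}}{1+\ell},$$
and $\zeta\le q$ for large $K_1$. The tests at the descendants of a node examine intervals lying above all those examined on the path up to and including that node. They are therefore independent of the tests on that path.

Now let the *worker* walk down the tree. She may move to continue whenever that child exists, and to stop only if the test passes. Among the permitted children she chooses one with the largest $\varphi$, preferring continue in a tie. She is stuck if no child is permitted. If she reaches a leaf in $\Lambda$, she is loyal to it.

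Define $\nu$ by $(1-q)^\nu=1-\zeta$, so that $0<\nu\le\zeta/q\le1$. We claim that from any node beyond block $j_0$ she reaches $\Lambda$ with probability at least $\varphi^\nu$. This is clear at the leaves.

At an internal node, write $\varphi=(1-q)\varphi_s+q\varphi_c$, where $\varphi_s$ and $\varphi_c$ are the values at stop and continue. If $\varphi_c\ge\varphi_s$, she continues, and the claim follows by induction. Otherwise, induction bounds her success probability below by
$$(1-\zeta)\varphi_s^\nu+\zeta\varphi_c^\nu.$$
With $\varphi$ held fixed, this is a concave function of $\varphi_c\in[0,\varphi]$. It equals $\varphi^\nu$ at both endpoints, which proves the claim.

If $j_0<J$, then $\ell=\ln(1/\delta)$, and she succeeds from the root with probability at least
$$(1-\zeta)^{j_0}(\delta/2)^\nu\ge1-\zeta j_0-\frac\zeta q\ln\frac2\delta.$$
If $j_0\ge J$, the only history of length $J$ lies in $\Lambda$, and she succeeds with probability at least $1-\zeta J$. Here $J\le\min\{j_0,1+\ln M\}=O(1+\ell)$. In both cases she fails with probability $O(\zeta(1+\ell))=O(e^{-K_1/2})$. ∎

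**A property of the valuations.** Call the matrix $(u_{wi})$ *good* if, for every plan, fewer than $(C-1)M/2$ workers are loyal to no history in $\Lambda$. For a fixed plan the workers are independent. By (2) and Lemma A.1,
$$\Pr(\text{not good})\le2^{O(M)}\cdot2^N\cdot\xi^{(C-1)M/2}.$$
Choose $\xi$, and then $K_1$, so that this is at most $e^{-M}/4\le\delta/4$.

**Counting hires.** Fix a good matrix, a queue rule and the coalition's coins. The coalition sees no future prices, so the run through block $j$ is a function of $(G_1,\dots,G_j)$. Let $\Lambda$ be the set of histories of length $J$ on which the run fails. Suppose that $\Pr(\Lambda)\ge\delta/2$.

Let $A(\sigma,\kappa)$ be the active set when $\kappa$ tasks remain. If the pool runs out earlier, define the remaining sets by deleting active tasks in order of index. Together with $\Lambda$, these sets form a plan.

A worker loyal to $\sigma\in\Lambda$ would accept at every step of the run on $\sigma$. That run fails, so every worker is sent, and she is hired. Since the matrix is good, more than $N-(C-1)M/2\ge(C+1)M/2$ workers are each hired on at least one history.

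On the other hand, the first $j_0$ blocks are the same on all histories and account for at most $M$ hires. The later blocks, over all histories together, account for at most
$$\sum_{j_0<j\le J}4^jBk_j\le B^22^{-j_0}M\le\frac{(C-1)M}2.$$
This is a contradiction, so $\Pr(\Lambda)<\delta/2$.

Adding the probabilities of giving up and of a matrix that is not good, the schedule fails with probability at most $\delta/2+\delta/4+\delta/4=\delta$. ∎
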